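# A Short Proof of the Weakest-Type Impossibility Theorem for Core-Selecting Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prasad, Balcan, and Sandholm showed that, on a closed convex type space, an incentive-compatible core-selecting combinatorial auction can exist only if weakest-type prices lie in the core. Their proof invokes the revenue optimality of those prices, which rests on the uniqueness of Groves payments. We give a short proof that assumes neither result. In a deterministic, efficient, incentive-compatible auction, welfare minus a bidder's utility is a continuous function of her type that takes finitely many values. It is therefore constant if her possible types, given the other bids, form a connected set. Under this connectedness assumption, which convexity implies, we obtain the full theorem and an exact description of the incentive-compatible core-selecting payment rules.

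## 1 Introduction

A *combinatorial auction (CA)* sells indivisible items to bidders who value them in bundles. The Vickrey–Clarke–Groves (VCG) auction [17, 4, 9] allocates efficiently and is *incentive compatible (IC)*, but its prices can be so low that the seller and some bidders would prefer to trade among themselves. *Core-selecting* CAs [6, 5] rule this out. When valuations are unrestricted, the two goals conflict whenever VCG prices fall outside the core [14, 7].

Prasad, Balcan, and Sandholm [15] asked what changes when the designer knows that the valuations lie in a given *type space*. Their main theorem [15, Theorem 3.1] says that, for closed convex type spaces, the role of VCG passes to the *weakest-type (WT) auction* [12, 2]. The difficult step is to show that no efficient, IC, individually rational auction charges any bidder more than WT does. They import this step from earlier work. In this paper we prove it, and the theorem, from the definitions.

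### 1.1 Our Contributions

First, we reduce the difficult step to the fact that a continuous function with finitely many values is constant on a connected set (Lemma 3.1). The proof uses no derivative, path integral, allocation graph, or estimate at the boundary between two allocations. It applies to deterministic auctions, as in [15], whenever each bidder's possible types form a connected set given the other bids.

Second, under the same assumptions, we find all core prices that an efficient, IC, individually rational auction can charge at a given profile (Theorem 3.2). This contains the positive half of the theorem in [15] and sharpens it, since the family of prices printed there reduces to the WT point alone. We also obtain the trichotomy announced in the introduction of [15] (Corollary 3.3). We do not revisit that paper's results on minimum-revenue core pricing or computation.

### 1.2 Related Work

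**Weakest types.** Krishna and Perry [12] introduced the WT auction and proved its revenue optimality in a Bayesian model. Balcan et al. [2] gave the prior-free version. Prasad et al. [16, Theorems 2.2 and 2.3] state it for connected type spaces and refer to [11, 13] for the underlying uniqueness proof. The statement of Lemma 3.1 is thus known, and our contribution is its proof.

**Uniqueness of payments.** The uniqueness of Groves payments is due to Green and Laffont [8] and to Holmström [11], who differentiates along paths of types. Chung and Olszewski [3] characterize the type spaces on which payments over finitely many outcomes are unique up to a constant. Heydenreich et al. [10] characterize uniqueness through distances in an allocation graph.

The closest proof to ours, and the simplest we know of, is Nisan's [13, Theorem 9.37]. We borrow its first step, the *taxation principle* that a truthful bidder's payment depends on her report only through the outcome. Nisan then compares two payment rules. He defines when two outcomes are close, proves by an approximation argument that price differences agree on close pairs, and extends the agreement to all pairs. We replace these three steps with the continuity of a maximum of affine functions.

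Continuity of truthful utility is itself standard, and Apt and Heering [1] use a related continuity argument to match constants across intervals in the single-parameter case. We have not found the proof below in print, though an argument this short may be folklore.

## 2 Problem Formulation and Background

Let $M$ be a finite set of items and $N$ a finite set of bidders. The *type* of bidder $i$ is a valuation $v_i:2^M\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, viewed as a point of Euclidean space. Let $\Gamma$ be the finite set of allocations $S=(S_j)_{j\in N}$ of pairwise disjoint bundles. The efficient welfare is
$$w(v)=\max_{S\in\Gamma}\sum_{j\in N}v_j(S_j).$$
XOR bids are covered by giving value zero to bundles that receive no bid. We write $w(0,v_C)$ for the efficient welfare when all bidders outside $C\subseteq N$ bid zero.

The designer knows that the profile $v$ lies in a type space $\Theta$. The *slices* of $\Theta$ are the sets $\Theta_i(v_{-i})=\{t:(t,v_{-i})\in\Theta\}$. If $\Theta$ is convex, its slices are convex and hence connected.

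### Auctions

An auction assigns an allocation $S(v)$ and prices $p(v)\in\mathbb R^N$ to each $v\in\Theta$. Bidder $i$'s truthful utility is $u_i(v)=v_i(S_i(v))-p_i(v)$. The auction is:

- *efficient* if $S(v)$ always attains $w(v)$, with ties broken arbitrarily;
- *individually rational (IR)* if $u_i(v)\ge0$ for all $i$ and all $v\in\Theta$;
- *IC* if, at every $v\in\Theta$, no bidder $i$ gains by reporting another type in $\Theta_i(v_{-i})$.

Allowing reports outside the slice would only make IC harder to satisfy, so our impossibility result covers that convention too.

### Groves, VCG, and WT Auctions

A *Groves auction* with pivot terms $h_i$ chooses an efficient allocation $S^*$ and charges
$$p_i(v)=h_i(v_{-i})-\sum_{j\ne i}v_j(S_j^*).$$
Whatever bidder $i$ reports, her utility is the true welfare of the chosen allocation minus $h_i(v_{-i})$. The truth maximizes this quantity, so the auction is IC, even against reports outside the slice. Her truthful utility is $w(v)-h_i(v_{-i})$, so the auction is IR exactly when $h_i\le\underline w_i$ for all $i$, where
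$$\underline w_i(v_{-i})=\inf_{t\in\Theta_i(v_{-i})}w(t,v_{-i}).$$

VCG uses the pivot term $w(0,v_{-i})$, and WT uses $\underline w_i(v_{-i})$. We have $w(0,v_{-i})\le\underline w_i(v_{-i})\le w(v)$. If $S_i^*=\emptyset$, all three are equal, so losers pay zero in both auctions.

### The Core

Given $v$ and an efficient allocation $S^*$, the set $\mathsf{Core}(v)$ consists of the prices $p$ with $p_i\le v_i(S_i^*)$ for all $i$ and
$$\sum_{i\notin C}p_i\ \ge\ w(0,v_C)-\sum_{j\in C}v_j(S_j^*)\qquad\text{for all }C\subseteq N.\tag{1}$$
For $C=N\setminus\{i\}$, this says $p_i\ge p_i^{\mathrm{VCG}}(v)$. Losers therefore pay zero, and deleting their coordinates gives the polytope used in [15]. An auction is *core-selecting* if it is efficient and its prices lie in the core at every $v\in\Theta$. Such an auction is IR.

Let $s_v(C)$ be the slack of constraint (1) at WT prices. Substituting $p_i^{\mathrm{WT}}=v_i(S_i^*)-w(v)+\underline w_i(v_{-i})$ gives
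$$s_v(C)=w(v)-w(0,v_C)-\sum_{i\notin C}\bigl(w(v)-\underline w_i(v_{-i})\bigr),$$
which does not depend on tie-breaking. Since WT is IR, for every $\varepsilon\in\mathbb R^N_{\ge0}$ the vector $p^{\mathrm{WT}}(v)-\varepsilon$ is in the core if and only if
$$\sum_{i\notin C}\varepsilon_i\le s_v(C)\qquad\text{for all }C\subseteq N.\tag{2}$$

## 3 Impossibility and Existence of IC Core-Selecting CAs

We begin with the step that [15] takes from earlier work.

**Lemma 3.1.** *Suppose the slices of $\Theta$ are connected. Then every efficient IC auction is a Groves auction. If it is also IR, then $p_i(v)\le p_i^{\mathrm{WT}}(v)$ for all $i$ and all $v\in\Theta$.*

*Proof.* Fix $i$ and $v_{-i}$, and regard everything as a function of bidder $i$'s type $t\in T=\Theta_i(v_{-i})$. By efficiency,
$$h(t):=w(t)-u_i(t)=p_i(t)+\sum_{j\ne i}v_j(S_j(t)).$$

*The function $h$ takes finitely many values.* Two types that lead to the same allocation pay the same price, since otherwise the one paying more would report the other. So $h(t)$ is determined by $S(t)\in\Gamma$.

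*The function $h$ is continuous.* By the definition of $w$ and by IC, respectively,
$$w(t)=\max_{S\in\Gamma}\Bigl[t(S_i)+\sum_{j\ne i}v_j(S_j)\Bigr],\qquad u_i(t)=\max_{t'\in T}\bigl[t(S_i(t'))-p_i(t')\bigr].$$
Each is a maximum of finitely many affine functions of $t$, at most one per allocation.

Since $T$ is connected, $h$ is constant, and this constant is the required pivot term. IR gives $h\le w(t)$ for all $t\in T$, that is, $h\le\underline w_i(v_{-i})$. ∎

In the next theorem, parts (i) and (iii) for closed convex $\Theta$ are Theorem 3.1 of [15]. Part (ii) is the sharper form of the positive half.

**Theorem 3.2.** *Suppose the slices of $\Theta$ are connected, as they are when $\Theta$ is closed and convex. Fix $v\in\Theta$ and an efficient allocation $S^*$ at $v$.*

*(i) If $p^{\mathrm{WT}}(v)\notin\mathsf{Core}(v)$, there is no IC core-selecting CA.*

*(ii) If $p^{\mathrm{WT}}(v)\in\mathsf{Core}(v)$, the core prices that efficient, IC, IR auctions can charge for $S^*$ at $v$ are exactly the vectors $p^{\mathrm{WT}}(v)-\varepsilon$ with $\varepsilon\ge0$ satisfying (2).*

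*(iii) In case (ii), let $\mathfrak C=\{C\subseteq N:s_v(C)=0\}$, and let $C'\subseteq N$ be disjoint from every member of $\mathfrak C$. Lowering the WT prices of the winners in $C'$ by a total of at most $s_v(C')$ gives prices that are in the core and are attained by an IC auction.*

*Proof.* By Lemma 3.1, an efficient, IC, IR auction charges $p^{\mathrm{WT}}(v)-\varepsilon$ for some $\varepsilon\ge0$. These prices are in the core exactly when (2) holds. If $p^{\mathrm{WT}}(v)\notin\mathsf{Core}(v)$, some $s_v(C)$ is negative, so (2) fails however the auction breaks ties. This proves (i) and one inclusion in (ii).

For the other inclusion, let $\varepsilon\ge0$ satisfy (2). Take a Groves auction that chooses $S^*$ at $v$ and has pivot terms
$$h_i(\cdot)=\max\{w(0,\cdot),\ \underline w_i(\cdot)-\varepsilon_i\}\le\underline w_i(\cdot).$$
It is IC and IR, and its prices always lie between those of VCG and WT. At $v$ it charges $\max\{p_i^{\mathrm{VCG}},p_i^{\mathrm{WT}}-\varepsilon_i\}$. This equals $p_i^{\mathrm{WT}}-\varepsilon_i$, because core prices are at least VCG prices.

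For (iii), we have $s_v(N)=0$, so $N\in\mathfrak C$ and $C'=\emptyset$. The claim is therefore the case $\varepsilon=0$ of (ii). ∎

As the last step shows, the family printed in [15] contains only the WT point. The authors' discussion makes clear that they intend a continuum of prices below WT, and part (ii) identifies that set exactly. Our auction attaining it is a variant of theirs, which interpolates between the VCG and WT pivot terms.

Part (ii), like the construction in [15], guarantees core prices at the given profile. Requiring them at every profile gives the following.

**Corollary 3.3.** *Suppose the slices of $\Theta$ are connected, and fix an efficient allocation rule. The IC core-selecting payment rules are exactly those of the form*
$$p_i(v)=p_i^{\mathrm{WT}}(v)-\varepsilon_i(v_{-i}),$$
*where the functions $\varepsilon_i\ge0$ satisfy (2) at every $v\in\Theta$. If WT leaves the core at some profile, there is no such rule. Otherwise, either WT is the only one, or there are infinitely many, including WT.*

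*Proof.* By Lemma 3.1, the IC and IR rules are the Groves rules with pivot terms $\underline w_i-\varepsilon_i$ and $\varepsilon_i\ge0$. Such a rule is core-selecting exactly when (2) holds throughout $\Theta$. If $\varepsilon$ is a solution, so is $\lambda\varepsilon$ for every $\lambda\in[0,1]$. ∎

When valuations are unrestricted, WT is VCG and $s_v(N\setminus\{i\})=0$, which forces $\varepsilon=0$. This recovers the dominant-strategy form of the dichotomy in [14, 7]. We end the section by showing that neither the simultaneous constraints in (2) nor connectedness can simply be dropped.

**Example 3.4.** There are two items, $a$ and $b$. Bidder 1 bids $x$ for $a$, bidder 2 bids $y$ for $b$, and bidder 3 is known to bid $10$ for the pair.

First let $(x,y)$ range over $[6,10]^2$. At $(10,10)$, WT charges each winner $6$, and (2) reduces to $\varepsilon_1+\varepsilon_2\le2$ and $\varepsilon_3=0$. One might try to enlarge the family in (iii) by removing from $\mathfrak C$ the vacuous constraints, those in which $C$ contains both winners. Then $\mathfrak C$ is empty, and $C'=\{1\}$ has slack $6$. This admits the prices $(0,6)$, which bidder 3 blocks. So the slack of a single constraint does not suffice.

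Now let $(x,y)$ range over the disconnected set $\{0,6\}^2$. At $(6,6)$, WT charges each winner $4$, and bidder 3 again blocks. Yet the efficient pay-as-bid auction is core-selecting. It is also IC on this type space, since truthful utility is zero and no report gives positive utility. Thus (i) fails here. This is an instance of the suboptimality of WT on disconnected type spaces studied in [16].

## 4 Conclusions and Future Research

For deterministic auctions on type spaces with connected slices, the weakest-type impossibility theorem follows from one observation: welfare minus a bidder's utility is continuous in her type and has finite range. The same observation describes all IC core-selecting payment rules as rebates from WT prices that respect every core slack.

Our argument uses the finiteness of the allocation set, so it does not cover divisible goods. A natural next question is which type spaces given by linear constraints keep WT in the core at every profile. By Corollary 3.3, these are exactly the polyhedral type spaces that admit an IC core-selecting CA.
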